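\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Maximal correlation and the exact condition for\\
exponential convergence of Sinkhorn's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Sinkhorn's algorithm for entropic optimal transport converges
exponentially in unbounded settings. For any non-negative integrable cost, it does so from
all initializations with a suitable fractional moment if and only if the maximal correlation
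$\rho$ of the optimal coupling is less than one. The usual initialization is covered once
the averaged costs, divided by the regularization parameter, have an exponential moment of
some order $\lambda\in(0,1]$, however small. The asymptotic rate in relative entropy is then
at most $\rho^{2\lambda}$, which is best possible. We also give a bound with explicit
constants. As an application, we obtain exponential convergence for all regularization
parameters when the cost and the tails of the marginals have the same order $p\geq1$, under
a local Lipschitz condition on the cost and an isoperimetric condition on one marginal.
\end{abstract}

\section{Introduction}

For bounded costs, Sinkhorn's algorithm contracts Hilbert's projective metric and therefore
converges exponentially. Eckstein \cite{Eck} extended this conclusion to unbounded measurable
costs whose growth is of strictly lower order than the decay of the marginals. Other
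sufficient conditions rest on log-concavity, semiconcavity or drift inequalities. The purpose
of this paper is to give a condition which is both necessary and sufficient, together with
the sharp rate that it implies. The condition is a spectral gap for the optimal coupling. It
is familiar that this gap governs the algorithm near the solution. In unbounded settings,
however, the iterates may stay at infinite uniform distance from the solution forever. We
overcome this with two Lyapunov functionals which use the gap of the optimal coupling alone,
and no information on the gaps of the iterates.

\subsection{Setting and overview of the results}

Let $(\X,d_\X)$ be a Polish metric space, fix $x_0\in\X$, and write $|x|:=d_\X(x,x_0)$. Let
$\mu,\nu$ be Borel probability measures on $\X$, let $c:\X\times\X\to[0,\infty)$ belong to
$L^1(\mu\otimes\nu)$, and let $\varepsilon>0$. With $H$ the relative entropy and
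$\Pi(\mu,\nu)$ the set of couplings, we consider
\begin{equation}\label{eq:eot}
\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon H(\pi\,|\,\mu\otimes\nu).\tag{EOT}
\end{equation}
Put $K:=e^{-c/\varepsilon}$. The optimizer has the form
\begin{equation}\label{eq:opt}
\pi^*(dx,dy)=K(x,y)\,g_1^*(x)\,g_2^*(y)\,\mu(dx)\nu(dy).
\end{equation}
From a positive function $g_2^{(0)}$, Sinkhorn's algorithm computes
\[
g_1^{(n+1)}(x):=\Big(\int K(x,\cdot)\,g_2^{(n)}\,d\nu\Big)^{-1},\qquad
g_2^{(n+1)}(y):=\Big(\int K(\cdot,y)\,g_1^{(n+1)}\,d\mu\Big)^{-1},
\]
and $\pi^{(n)}$ is given by \eqref{eq:opt} with $g_i^{(n)}$ in place of $g_i^*$.

Our point of comparison is \cite[Theorem 1.2]{Eck}. It assumes that for some $p,\delta>0$, as
$r\to\infty$,
\begin{equation}\label{eq:eck}
\sup_{|x|,|y|\le r}c(x,y)=o(r^p),\qquad
\mu(|x|>r)+\nu(|y|>r)=o\big(e^{-r^{p+\delta}}\big).
\end{equation}
For $g_2^{(0)}\equiv1$ it gives $\|\pi^{(n)}-\pi^*\|_{TV}\le A\kappa^n$ with some $\kappa<1$,
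and a similar bound for the functions $g_i^{(n)}$ in a version of Hilbert's metric.

Our results involve the averaged costs
\[
c_1(x):=\int c(x,y)\,\nu(dy),\qquad c_2(y):=\int c(x,y)\,\mu(dx),
\]
and two numbers attached to $(X,Y)\sim\pi^*$. The first is the \emph{maximal correlation}
\[
\rho:=\sup\big\{\E[f(X)g(Y)]:\ \E f(X)=\E g(Y)=0,\ \E f(X)^2\le1,\ \E g(Y)^2\le1\big\}.
\]
The second is a number $\rho_\infty\le\rho$, defined in \eqref{eq:rhoinf}, which measures
correlation on events of vanishing probability.

\begin{theorem}\label{thm:main}
Let $g_2^{(0)}\equiv1$ and assume $\rho<1$.
\begin{itemize}
\item[(i)] If $M:=\int e^{\lambda c_1/\varepsilon}d\mu\int e^{\lambda c_2/\varepsilon}d\nu$
is finite for some $\lambda\in(0,1]$, then
\begin{gather*}
H(\pi^*|\pi^{(n)})\le\frac M\lambda\exp\Big(-\frac{\lambda(1-\rho^2)}{3}(n-1)\Big)
\quad\text{for all }n\ge1,\\
\limsup_{n\to\infty}H(\pi^*|\pi^{(n)})^{1/n}\le\max\{\rho^4,\rho_\infty^{2\lambda}\}
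\le\rho^{2\lambda}.
\end{gather*}
\item[(ii)] Without further assumptions, for each $s\in(\rho^2,1)$ there is $A>0$ such that
for all $n\ge1$,
\[
H(\pi^*|\pi^{(n)})\le A\Big(\int\log\big(1+s^ne^{c_1/\varepsilon}\big)\,d\mu
+\int\log\big(1+s^ne^{c_2/\varepsilon}\big)\,d\nu\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:explicit} and \ref{thm:rate} with \eqref{eq:standard}.
\end{proof}

Bounds in total variation follow from Pinsker's inequality. Condition \eqref{eq:eck} implies
$\rho<1$, $\rho_\infty=0$ and $M<\infty$ (Proposition \ref{prop:light}). Hence Theorem
\ref{thm:main} contains the total variation statement of \cite{Eck}, and shows that every
$\kappa>\rho^2$ works there. We obtain convergence of $g_i^{(n)}$ as well, measured by an
$L^\lambda$ analogue of Hilbert's metric instead of the metrics of \cite{Eck}.

Whereas \eqref{eq:eck} forces exponential moments of all orders, part (i) needs only one. By
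Jensen's inequality, its moment assumption holds for every $\varepsilon$ if
$e^{\beta c}\in L^1(\mu\otimes\nu)$ for some $\beta>0$. This is the condition under which
\cite{NW} proves convergence without a rate, and the distance between it and \eqref{eq:eck}
is pointed out in \cite{Eck}. Proposition \ref{prop:sharp} shows that the rate
$\rho^{2\lambda}$ is sharp and that the moment assumption cannot be dropped from (i).

The second result shows that $\rho<1$ is the right condition. A single initialization may
happen to be optimal already, so a converse has to refer to a class of them. For
$\lambda\in(0,1]$, call $g_2^{(0)}$ \emph{$\lambda$-admissible} if
\[
M_0:=\int\big(g_1^*/g_1^{(1)}\big)^\lambda d\mu\int\big(g_2^*/g_2^{(0)}\big)^\lambda d\nu
<\infty.
\]
This includes $g_2^{(0)}\equiv1$ when $M<\infty$.

\begin{theorem}\label{thm:iff}
For every problem \eqref{eq:eot}, the following are equivalent.
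\begin{itemize}
\item[(a)] $\rho<1$.
\item[(b)] $H(\pi^*|\pi^{(n)})$ decays exponentially whenever $g_2^{(0)}$ is
$\lambda$-admissible for some $\lambda\in(0,1]$.
\item[(c)] $\|\pi^{(n)}-\pi^*\|_{TV}$ decays exponentially whenever
$\frac12\le g_2^{(0)}/g_2^*\le2$.
\end{itemize}
In (b) and (c), the constants and rates may depend on the initialization.
\end{theorem}
\begin{proof}
Theorem \ref{thm:explicit} shows that (a) implies (b). The initializations in (c) are
$1$-admissible, so (b) implies (c). Theorem \ref{thm:converse} shows that (c) implies (a).
\end{proof}

The third result verifies $\rho<1$ in the critical regime, which corresponds to $\delta=0$ in
\eqref{eq:eck}. Let $\mu^+(B):=\liminf_{r\downarrow0}(\mu(B^r)-\mu(B))/r$, where $B^r$ is the
open $r$-neighborhood of $B$.

\begin{theorem}\label{thm:critical}
Let $p\ge1$, $L,\beta>0$ and $J(t):=t\log^{1-1/p}(e/t)$. Assume that
$c(x,y)\le L(1+|x|+|y|)^p$ and $\int e^{\beta|x|^p}d(\mu+\nu)<\infty$. Assume further that
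$c-\tilde c$ is bounded for a measurable function $\tilde c$ with
\begin{equation}\label{eq:lip}
|\tilde c(x,y)-\tilde c(x',y)|\le L\,d_\X(x,x')\,(1+|x|+|x'|+|y|)^{p-1}
\quad\text{for all }x,x',y,
\end{equation}
and that
\begin{equation}\label{eq:iso}
\mu^+(B)\ge\beta J\big(\min\{\mu(B),1-\mu(B)\}\big)\quad\text{for all Borel sets }B.
\end{equation}
Then, for $g_2^{(0)}\equiv1$ and every $\varepsilon>0$, $H(\pi^*|\pi^{(n)})$ decays
exponentially. If $c=\tilde c$, there is $A>0$ such that for all $\varepsilon\in(0,1]$ and
$n\ge1$,
\[
H(\pi^*|\pi^{(n)})\le\frac A\varepsilon
\exp\Big(-\frac{\varepsilon^3\,n}{A\log^{2-2/p}(e/\varepsilon)}\Big).
\]
\end{theorem}
\begin{proof}
We have $c_i(x)\le C(1+|x|^p)$. For a small constant $\theta>0$ and
$\lambda=\theta\min\{\varepsilon,1\}$, the number $M$ is therefore bounded uniformly in
$\varepsilon$. Apply Theorem \ref{thm:main}(i) and Proposition \ref{prop:iso}.
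\end{proof}

For example, let $c(x,y)=\|x-y\|^p$ on $\mathbb R^d$, and let both marginals integrate
$e^{\beta\|x\|^p}$ for some $\beta>0$. It then suffices that $\mu$ has a density bounded above
and away from zero with respect to a log-concave probability measure (Remark \ref{rem:iso}).
Nothing else is asked of $\nu$, which may be discrete or singular. We do not claim that the
power $\varepsilon^3$ is optimal.

Section \ref{sec:setting} expresses the algorithm through conditional expectations under
$\pi^*$. Section \ref{sec:lyap} introduces the two Lyapunov functionals, Section
\ref{sec:gap} bounds $\rho$ in terms of the data, and Section \ref{sec:sink} proves the upper
and lower bounds for the algorithm.

\subsection{Related literature}

Exponential convergence for bounded costs follows from Birkhoff's theorem \cite{Bir,CGP,FL}
or from convexity \cite{Car}. Rates which are polynomial in $\varepsilon$ are obtained in
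\cite{CDV} for semiconcave costs on bounded domains. For unbounded costs, convergence without
a rate is studied in \cite{NW,Int}, and polynomial rates in $n$ are given in \cite{GN}.

Exponential rates for unbounded costs come from two lines of work, surveyed in \cite{DJ}. The
first uses only the size of the cost. It includes \cite{Eck} and the drift and minorization
approach of Akyildiz, Del Moral and Miguez \cite{ADM}. In the latter, the negative
log-densities of the marginals have to dominate $c_i/\varepsilon$, which in the critical
regime requires large $\varepsilon$. The second line uses curvature \cite{CCGT,CDG,Del}. The
closest predecessor of Theorem \ref{thm:critical} is the work of Chiarini, Conforti, Greco
and Tamanini \cite{CCGT}. It treats all $\varepsilon$, given a transport inequality for one
marginal and uniform semiconcavity of the iterates. Semiconcavity is verified there for smooth
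costs, for instance when the other marginal is weakly log-concave or compactly supported.
Those results often give better powers of $\varepsilon$ than ours, and they cover some costs
without exponential moments. Theorem \ref{thm:critical} needs no second derivatives and no
structure of the second marginal.

For matrices, the asymptotic rate of the algorithm is governed by the second singular value
of the scaled matrix \cite{Kni,Sou}. Its interpretation as a maximal correlation is explained
in \cite{Pey}, and spectral conditions for matrix scaling are studied in \cite{He,KLR}.
Eckstein and Lakhal \cite{EL} use angles between subspaces to analyze general proportional
fitting procedures. The linear counterpart of Theorem \ref{thm:iff} is the relation between
maximal correlation and the two-block Gibbs sampler \cite{LWK}.

Several of our tools are borrowed. Lemma \ref{lem:basic}(ii) is the classical estimate for
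alternating projections \cite{Aro}, and $\rho_\infty$ is a variant of the tail norm of Gong
and Wu \cite{GW}. Passing from isoperimetry to conductance, as in Proposition \ref{prop:iso},
is a standard strategy for geometric random walks \cite{LS}. We are not aware of earlier
versions of Propositions \ref{prop:moment} and \ref{prop:log}.

\section{Setting and notation}\label{sec:setting}

We use the following facts from \cite[Theorems 2.1 and 4.2]{Nut}. Problem \eqref{eq:eot} has
a unique optimizer. It is of the form \eqref{eq:opt} with $\log g_1^*\in L^1(\mu)$ and
$\log g_2^*\in L^1(\nu)$, and any coupling of this form is optimal. The pair $(g_1^*,g_2^*)$
is unique up to replacing it by $(tg_1^*,g_2^*/t)$.

Since $K\le1$, we have
$\int\log g_1^*\,d\mu+\int\log g_2^*\,d\nu\ge H(\pi^*|\mu\otimes\nu)\ge0$, and we normalize
so that both integrals are non-negative. Jensen's inequality applied to
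$1/g_1^*(x)=\int K(x,\cdot)g_2^*\,d\nu$, and to its counterpart for $g_2^*$, gives the
familiar bounds
\begin{equation}\label{eq:potbound}
g_i^*\le e^{c_i/\varepsilon},\qquad i=1,2.
\end{equation}

Throughout, $\PP$, $\E$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\pi^*$ and
$L^2(\pi^*)$. We put $E_k:=\E[\,\cdot\,|X]$ for even $k$ and $E_k:=\E[\,\cdot\,|Y]$ for odd
$k$. Define
\[
h_{2n}:=\frac{g_2^{(n)}}{g_2^*}(Y),\qquad h_{2n+1}:=\frac{g_1^{(n+1)}}{g_1^*}(X),\qquad
w_k:=\log h_k,\qquad q_k:=h_kh_{k+1}.
\]
By \eqref{eq:opt}, the algorithm reads
\begin{equation}\label{eq:rec}
h_{k+1}=\frac1{E_kh_k},\qquad\text{so that}\qquad E_kq_k=1,\qquad
E_{k+1}q_k=\frac{h_k}{h_{k+2}}.
\end{equation}
Let $\pi_k:=q_k\pi^*$ and $H_k:=H(\pi^*|\pi_k)=\E[q_k-1-\log q_k]$. Then
$\pi^{(n)}=\pi_{2n-1}$. We normalize total variation by $\|\pi_k-\pi^*\|_{TV}=\E|q_k-1|$.

The initialization enters through the function
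\[
\Gamma(t):=\E\log(1+t/h_0)+\E\log(1+t/h_1),\qquad t\ge0.
\]
We always assume $\Gamma(1)<\infty$. Then $h_1>0$ a.s., and \eqref{eq:rec} shows inductively
that $0<h_k<\infty$ a.s.\ for all $k$. The function $\Gamma$ is increasing and concave with
$\Gamma(0+)=0$, so
\begin{equation}\label{eq:conc}
\Gamma(ut)\le u\,\Gamma(t)\qquad\text{for }u\ge1.
\end{equation}
Multiplying $h_0$ by a constant multiplies all even $h_k$, and divides all odd $h_k$, by that
constant. Such a \emph{rescaling} leaves $\pi_k$ unchanged and changes $\Gamma$ by a bounded
factor. For a $\lambda$-admissible initialization, $\log(1+u)\le u^\lambda/\lambda$ gives
$\Gamma(t)\le Ct^\lambda$. For $g_2^{(0)}\equiv1$ we have $g_1^{(1)}\ge1$, and
\eqref{eq:potbound} yields
\begin{equation}\label{eq:standard}
1/h_0\le e^{c_2(Y)/\varepsilon},\qquad 1/h_1\le e^{c_1(X)/\varepsilon},\qquad M_0\le M.
\end{equation}

\subsection{Maximal correlation}

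Let $V_k\subseteq L^2(\pi^*)$ consist of the functions of $Y$ for even $k$, and of the
functions of $X$ for odd $k$. Thus $E_k$ is the orthogonal projection onto $V_{k+1}$, and
$\rho$ is its norm on the centered functions in $V_k$. The operator $P:=E_1E_0$, acting on the
centered functions in $V_0$, is self-adjoint and non-negative with norm $\rho^2$. We put
$\gamma:=1-\rho^2$ and
\begin{equation}\label{eq:rhoinf}
\rho_\infty:=\lim_{t\downarrow0}\,\sup\big\{\|E_kf\|:\ k\in\{0,1\},\ f\in V_k,\ \|f\|\le1,\
\PP(f\ne0)\le t\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(i)] $\|f-g\|^2\ge\gamma\Var f$ for $f\in V_k$ and $g\in V_{k+1}$.
\item[(ii)] $\|(I-E_{k+1})(I-E_k)z\|\le\rho\|z\|$ for $z\in V_0+V_1$.
\item[(iii)] $\rho_\infty\le\rho$, and $1$ is not an eigenvalue of $P$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\|f-g\|^2\ge\|f-E_kf\|^2=\Var f-\Var E_kf\ge\gamma\Var f$.

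(ii) Write $(I-E_k)z=f-E_kf$ with $f\in V_k$ centered. On such functions $R:=E_{k+1}E_k$
satisfies $0\le R\le\rho^2$. Hence
\[
\|(I-E_{k+1})(f-E_kf)\|^2=\langle f,R(I-R)f\rangle\le\rho^2\langle f,(I-R)f\rangle
=\rho^2\|(I-E_k)z\|^2.
\]

(iii) For $f\in V_k$ we have
$\|E_kf\|^2\le\rho^2\|f\|^2+(\E f)^2\le(\rho^2+\PP(f\ne0))\|f\|^2$. If $Pf=f$, then
$\|E_0f\|=\|f\|$, so $f(Y)$ is a.s.\ equal to a function of $X$. As $\pi^*$ is equivalent to
$\mu\otimes\nu$, the centered function $f$ is constant, hence zero.
\end{proof}

\section{Lyapunov functionals for unbounded iterates}\label{sec:lyap}

This section contains the two inequalities on which the upper bounds rest. Proposition
\ref{prop:moment} is a global contraction with explicit constants. Proposition \ref{prop:log}
controls only the tails of $w_k$, but it does so at the sharp speed and without exponential
moments.

\subsection{Fractional moments}

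Replacing the supremum norms in Hilbert's metric by $L^\lambda$ quasi-norms leads to
\[
d_\lambda^\mu(g,\tilde g):=\frac1\lambda\log\int(g/\tilde g)^\lambda d\mu
+\frac1\lambda\log\int(\tilde g/g)^\lambda d\mu.
\]
By the Cauchy--Schwarz inequality, this is non-negative and vanishes exactly for proportional
functions. The functional which we contract is a variant in which the two moments are taken
at consecutive half-steps. Fix a $\lambda$-admissible initialization and set
\[
a_k:=\E h_k^{-\lambda},\qquad b_k:=\E h_k^\lambda,\qquad M_k:=a_ka_{k+1}.
\]

\begin{lemma}\label{lem:holder}
For all $k\ge0$,
\[
h_{k+1}^{\lambda/2}\le E_k\big[h_k^{-\lambda/2}\big],\qquad b_{k+1}\le a_k,\qquad
a_{k+2}\le a_k^{1-\lambda}b_{k+1}^\lambda.
\]
In particular, $M_k$ is finite and non-increasing, and $1\le a_{k+1}b_{k+1}\le M_k$.
\end{lemma}
\begin{proof}
The first inequality is Jensen's, and the second follows by taking $L^2$ norms. For the third,
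\eqref{eq:rec} and concavity of $u\mapsto u^{1-\lambda}$ give
\[
\E\big[h_k^{1-\lambda}/h_{k+2}\big]=\E\big[h_k^{1-\lambda}h_{k+1}\big]
\le\E\big[(E_kh_k)^{1-\lambda}h_{k+1}\big]=b_{k+1}.
\]
Now apply H\"older's inequality to
$h_{k+2}^{-\lambda}=(h_k^{-\lambda})^{1-\lambda}(h_k^{1-\lambda}/h_{k+2})^\lambda$.
\end{proof}

\begin{proposition}\label{prop:moment}
For all $k\ge0$, we have $M_{k+2}-1\le e^{-\lambda\gamma/3}(M_k-1)$.
\end{proposition}
\begin{proof}
We may assume $\gamma>0$. For non-zero $f,g\in L^2(\pi^*)$, let
\[
\sin(f,g):=\Big(1-\frac{\langle f,g\rangle^2}{\|f\|^2\|g\|^2}\Big)^{1/2}
=\min_{t\in\mathbb R}\frac{\|f-tg\|}{\|f\|}.
\]
This is the operator norm of the difference of the orthogonal projections onto $\mathbb Rf$
and $\mathbb Rg$, so it satisfies the triangle inequality. If $f$ and $g$ depend on different
coordinates, Lemma \ref{lem:basic}(i) gives $\gamma\sin^2(f,1)\le\sin^2(f,g)$.

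Put $u_k:=h_k^{-\lambda/2}$ and $\delta_k:=\log(a_k/b_{k+1})\ge0$. Lemma \ref{lem:holder}
shows that $\langle u_k,1/u_{k+1}\rangle\ge b_{k+1}$, and hence
$\sin^2(u_k,1/u_{k+1})\le1-b_{k+1}/a_k\le\delta_k$. Using this for $k$ and $k+1$, we get
\[
1-\frac1{a_{k+1}b_{k+1}}=\sin^2(1/u_{k+1},u_{k+1})
\le2\sin^2(1/u_{k+1},1)+2\sin^2(u_{k+1},1)\le\frac2\gamma(\delta_k+\delta_{k+1}).
\]
Since $M_k=e^{\delta_k}a_{k+1}b_{k+1}$, the number $t:=1-1/M_k\in[0,1)$ satisfies
\[
t\le\delta_k+1-\frac1{a_{k+1}b_{k+1}}\le\frac3\gamma(\delta_k+\delta_{k+1}).
\]
Lemma \ref{lem:holder} also gives $M_{k+1}/M_k=a_{k+2}/a_k\le e^{-\lambda\delta_k}$. By
convexity of the exponential function,
\[
M_{k+2}\le M_ke^{-t\lambda\gamma/3}\le M_k\big(1-t+te^{-\lambda\gamma/3}\big)
=1+(M_k-1)e^{-\lambda\gamma/3}.\qedhere
\]
\end{proof}

\subsection{A logarithmic functional for the tails}

We now assume only $\Gamma(1)<\infty$. The function $\varphi(u):=(u-1)_+^2/u$ is convex on
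$(0,\infty)$ and satisfies $\varphi(u)\le u$. For $\kappa,t>0$, let
\[
G_k(\kappa,t):=\E\log\Big(1+\frac1t\,\varphi\Big(\frac1{\kappa h_k}\Big)\Big).
\]
The next result says that, as far as this functional can tell, one step of the algorithm
multiplies the large values of $1/h_k$ by at most $s$.

\begin{proposition}\label{prop:log}
Let $s\in(0,1]$ be such that $\|E_kf\|^2\le s\|f\|^2$ for all $f\in V_k$ which vanish outside
$\{\kappa h_k<1\}$. Then
\[
G_{k+2}(\kappa,t)\le G_k(\kappa,t/s)\qquad\text{for all }t\ge4.
\]
\end{proposition}
\begin{proof}
By rescaling, we may take $\kappa=1$. Put $\tau:=t/s\ge4$ and
\[
\psi(u):=\Big(\frac{\varphi(1/u)}{\tau+\varphi(1/u)}\Big)^{1/2}=\frac{(1-u)_+}{\sqrt{D(u)}},
\qquad D(u):=1+(\tau-2)u+u^2.
\]
On $(0,1)$ we have $\psi'(u)=-\frac\tau2(1+u)D(u)^{-3/2}$. This is negative, and it is
increasing because $D\le\frac32(1+u)D'$. As $\psi$ vanishes on $[1,\infty)$, it is convex.

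Let $A:=\varphi(1/h_k)$, $B:=\varphi(h_{k+1})$ and $A':=\varphi(1/h_{k+2})$. By Jensen's
inequality,
\[
\frac B{\tau+B}=\psi(E_kh_k)^2\le\big(E_k\psi(h_k)\big)^2\le E_k\frac A{\tau+A}.
\]
We compare the outer terms, and we apply the assumption on $s$ to $f=\psi(h_k)$. This gives,
respectively,
\[
E_k\frac1{\tau+A}\le\frac1{\tau+B}\qquad\text{and}\qquad
\E\frac B{\tau+B}\le s\,\E\frac A{\tau+A}.
\]
Moreover, $A'\le E_{k+1}B$ by convexity of $\varphi$. Therefore
\[
\E\frac{A'}{\tau+A}\le\E\frac B{\tau+A}\le\E\frac B{\tau+B}\le s\,\E\frac A{\tau+A}.
\]
The claim follows by taking expectations in the tangent line inequality
\[
\log(1+A'/t)\le\log(1+sA/t)+\frac{A'-sA}{s(\tau+A)}.\qedhere
\]
\end{proof}

To use a value of $s$ close to $\rho_\infty^2$, we need the events $\{\kappa h_k<1\}$ to
become small. The following lemma ensures this.

\begin{lemma}\label{lem:qual}
If $\rho<1$, then $w_k\in L^1(\pi^*)$ for $k\ge1$ and, after a rescaling, $w_k\to0$ in
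$L^1(\pi^*)$.
\end{lemma}
\begin{proof}
For $t\ge4$ and $v\in\mathbb R$ we have $(v-\log t)_+\le\log(1+\varphi(e^v)/t)$. Proposition
\ref{prop:log} with $s=1$ thus gives $\E(-w_k-\log t)_+\le G_k(1,t)\le\Gamma(1/t)$ for all
$k$. Jensen's inequality gives $w_{k+1}\le E_k[-w_k]$, whence
\begin{equation}\label{eq:updown}
\E(w_{k+1}-v)_+\le\E(-w_k-v)_+\qquad\text{for all }v\in\mathbb R.
\end{equation}
So $(w_k)_{k\ge1}$ is uniformly integrable.

By \eqref{eq:rec}, $r_k:=h_k/h_{k+2}$ is a probability density, and Pinsker's inequality gives
$\E w_{k+2}-\E w_k=-\E\log r_k\ge\frac12(\E|r_k-1|)^2$ for $k\ge1$. Hence the bounded
sequences $\E w_{2n}$ and $\E w_{2n+1}$, $n\ge1$, converge, and $\E|r_k-1|\to0$.

Let $m_k$ be a median of $w_k$, and put $\Delta_k:=\tanh(w_k-m_k)-\tanh(-w_{k+1}-m_k)$. This
has the sign of $q_k-1$, and $|\Delta_k|\le\min\{2,|\log q_k|\}\le3|q_k-1|$. Using
\eqref{eq:rec} again,
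\[
\|\Delta_k\|^2\le3\,\E[(q_k-1)\Delta_k]=3\,\E[(r_k-1)\tanh(w_k-m_k)]\to0.
\]
By Lemma \ref{lem:basic}(i), the variance of $\tanh(w_k-m_k)$ tends to zero. As this variable
has median zero, it tends to zero in $L^2$, and then so does $\tanh(-w_{k+1}-m_k)$. The $m_k$
are bounded, so uniform integrability yields $w_k-m_k\to0$ and $w_{k+1}+m_k\to0$ in $L^1$.
With $m:=\lim_n\E w_{2n}$, we conclude that $w_{2n}\to m$ and $w_{2n+1}\to-m$ in $L^1$. A
rescaling makes $m=0$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $\rho<1$ and rescale as in Lemma \ref{lem:qual}. For $\eta>0$ and
$s\in(\rho_\infty^2,1)$ there is $C>0$ with
\[
T_k(\eta):=\E\big[|w_k|\1_{\{|w_k|>\eta\}}\big]\le C\,\Gamma(s^{k/2})
\qquad\text{for all }k\ge1.
\]
\end{lemma}
\begin{proof}
Let $\kappa:=e^{\eta/4}$. Then $\PP(\kappa h_k<1)\to0$. Hence Proposition \ref{prop:log}
applies with the given $s$ for all but finitely many $k$, and with $s=1$ for the others.
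Iterating it and using \eqref{eq:conc}, we get $G_k(\kappa,4)\le C\Gamma(s^{k/2})$ for
$k\ge0$. By convexity,
\[
\log\big(1+\varphi(e^v)/4\big)=2\log\cosh(v_+/2)\ge\tanh(\eta/8)\,(v-\eta/4)_+.
\]
With $v=-w_k-\eta/4$, this shows $\E(-w_k-\eta/2)_+\le C\Gamma(s^{k/2})$. By
\eqref{eq:updown} and \eqref{eq:conc}, a bound of the same form holds for
$\E(w_k-\eta/2)_+$ when $k\ge1$. Finally, $T_k(\eta)\le2\,\E(|w_k|-\eta/2)_+$.
\end{proof}

\section{Contractivity of conditional expectations}\label{sec:gap}

This section gives two conditions on the data which imply $\rho<1$. The first is a
compactness argument which covers the setting of \cite{Eck}.

\begin{proposition}\label{prop:light}
If $e^{c_1/\varepsilon}\in L^2(\mu)$ and $e^{c_2/\varepsilon}\in L^2(\nu)$, then $\rho<1$ and
$\rho_\infty=0$. Under \eqref{eq:eck}, this assumption holds for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
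By \eqref{eq:potbound}, the density of $\pi^*$ lies in $L^2(\mu\otimes\nu)$. So
$E_k:V_k\to V_{k+1}$ is a Hilbert--Schmidt operator, hence compact. If $\rho>0$, then
$\rho^2$ is an eigenvalue of $P$, and Lemma \ref{lem:basic}(iii) gives $\rho<1$. Unit vectors
$f_j\in V_k$ with $\PP(f_j\ne0)\to0$ converge weakly to zero, so $\|E_kf_j\|\to0$ and
$\rho_\infty=0$. Under \eqref{eq:eck}, we have $c(x,y)\le C(1+|x|^p+|y|^p)$, and $|x|^p$ has
exponential moments of all orders under both marginals.
\end{proof}

The second condition does not rely on compactness. We need two classical inequalities. Write
$\pi_x^*$ for the law of $Y$ given $X=x$. Cheeger's inequality \cite[Theorem 2.1]{LaS},
applied to the reversible Markov operator $E_1E_0$ on $L^2(\nu)$, gives
\begin{equation}\label{eq:cheeger}
\gamma\ge\frac{\Phi^2}8,\qquad
\Phi:=\inf_{0<\nu(B)\le1/2}\frac{\E[\pi_X^*(B)\,\pi_X^*(B^c)]}{\nu(B)},
\end{equation}
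unless $\nu$ is a point mass, in which case $\rho=0$. Next, let
$|\nabla g|(x):=\limsup_{x'\to x}|g(x')-g(x)|/d_\X(x,x')$, with value zero at isolated points.
The co-area inequality \cite[Lemma 3.1]{BH} states that
$\int|\nabla g|\,d\mu\ge\int\mu^+(g>u)\,du$ for Lipschitz $g$. Under \eqref{eq:iso}, it implies
\begin{equation}\label{eq:coarea}
\int|\nabla g|\,d\mu\ge\beta\int_0^1J\big(\min\{\mu(g>u),\mu(g\le u)\}\big)\,du
\end{equation}
for every $g:\X\to[0,1]$ which is Lipschitz on bounded sets. To see this, apply it to
$g\cdot\min\{1,(r-|x|)_+\}$ and let $r\to\infty$.

\begin{proposition}\label{prop:iso}
Under the assumptions of Theorem \ref{thm:critical}, $\rho<1$ for every $\varepsilon>0$. If
$c=\tilde c$, there is $C>0$ such that
$\gamma\ge\varepsilon^2/(C\log^{2-2/p}(e/\varepsilon))$ for all $\varepsilon\in(0,1]$.
\end{proposition}
\begin{proof}
Let $\Lambda:=\exp(2\sup|c-\tilde c|/\varepsilon)$, and let $\sigma_x$ be the probability
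measure proportional to $e^{-\tilde c(x,\cdot)/\varepsilon}g_2^*\,\nu$. For $\mu$-a.e.\ $x$, it
is well defined, satisfies $\Lambda^{-1}\pi_x^*\le\sigma_x\le\Lambda\pi_x^*$, and integrates
$e^{\beta|y|^p}$. Comparing with one such point by means of \eqref{eq:lip}, we see that
$\sigma_x$ is well defined for every $x$, and that $\int e^{u|y|^{p-1}}\sigma_x(dy)$ is bounded
on bounded sets of $x$ for each $u>0$.

Fix $B$ with $t:=\nu(B)\in(0,1/2]$, and put $g(x):=\sigma_x(B)$. With
$\xi:=(\tilde c(x,\cdot)-\tilde c(x',\cdot))/\varepsilon$, we have
\[
g(x')-g(x)=\frac{\int(\1_B-g(x))(e^\xi-1)\,d\sigma_x}{\int e^\xi\,d\sigma_x}.
\]
By \eqref{eq:lip} and $|e^\xi-1|\le|\xi|e^{|\xi|}$, the function $g$ is Lipschitz on bounded
sets. Letting $x'\to x$ with dominated convergence, and then integrating in $x$, we obtain
\begin{equation}\label{eq:grad}
\int|\nabla g|\,d\mu\le\frac{\Lambda L}\varepsilon\,\E[UR^{p-1}],\qquad
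U:=|\1_B(Y)-g(X)|,\quad R:=1+2|X|+|Y|.
\end{equation}
The number $m:=\E U$ is positive, because $0<g<1$. It satisfies
\[
m\le2\Lambda\,\E[\sigma_X(B)\sigma_X(B^c)]\le2\Lambda^3\,\E[\pi_X^*(B)\pi_X^*(B^c)].
\]
In view of \eqref{eq:cheeger}, it remains to bound $z:=t/m$ from above. We may assume $z\ge8$.
In the rest of the proof, constants $C$ depend neither on $B$ nor on $\varepsilon$.

Markov's inequality gives $\PP(U>1/4)\le t/2$. Hence $\mu(g\ge3/4)\ge t/2$ and
$\mu(g\le1/4)\ge1-3t/2\ge t/2$, and \eqref{eq:coarea} yields
\[
\int|\nabla g|\,d\mu\ge\tfrac\beta2J(t/2)\ge\tfrac\beta4J(t).
\]
On the other hand, $\E e^{R^p/C}\le C$ by the tail assumption and the Cauchy--Schwarz
inequality. Taking $r^p$ to be a large multiple of $\log(e/m)$, we get
\[
\E[UR^{p-1}]\le r^{p-1}m+\E\big[R^{p-1}\1_{\{R>r\}}\big]\le CJ(m)
\le CJ(t)\,\frac{(1+\log z)^{1-1/p}}z.
\]
Together with \eqref{eq:grad}, the last two displays give
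$z\le C\Lambda\varepsilon^{-1}(1+\log z)^{1-1/p}$. Thus $z\le C(\Lambda/\varepsilon)^2$, which
proves $\rho<1$. If $\Lambda=1$ and $\varepsilon\le1$, inserting this bound into the logarithm
gives $z\le C\varepsilon^{-1}\log^{1-1/p}(e/\varepsilon)$, as required.
\end{proof}

\begin{remark}\label{rem:iso}
Let $\mu$ be log-concave on $\mathbb R^d$ and put $t:=\min\{\mu(B),1-\mu(B)\}$. Bobkov
\cite[Theorem 1.1]{Bob} proved that for all $r>0$,
\[
2r\mu^+(B)\ge t\log\frac1t+(1-t)\log\frac1{1-t}+\log\mu(|x|\le r).
\]
If $\mu$ integrates $e^{\beta|x|^p}$, there is $r\le C\log^{1/p}(e/t)$ with
$\mu(|x|>r)\le t/8$. The right side is then at least $\frac12t\log(1/t)$, so \eqref{eq:iso}
holds after decreasing $\beta$. Up to the value of $\beta$, \eqref{eq:iso} is preserved under
multiplication by a density bounded above and away from zero.

Some condition of this type is needed for Proposition \ref{prop:iso}. Let $c(x,y)=|x-y|^p$ on
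$\mathbb R$, and let $\mu=\nu$ have masses $m_j\propto\exp(-2^{jp})$ at the points $2^j$,
$j\ge1$. By symmetry we can take $g_1^*=g_2^*=g$, and the diagonal of $\pi^*$ gives
$g(2^j)^2m_j^2\le m_j$. Hence
$\PP(X\ne Y\mid Y=2^j)\le Cm_j^{-1/2}\exp(-2^{(j-1)p}/\varepsilon)$. For
$\varepsilon<2^{1-p}$ this tends to zero, so the indicators of these points show that
$\rho=1$.
\end{remark}

\section{Sinkhorn's algorithm}\label{sec:sink}

\subsection{Upper bounds}

We begin with the explicit estimate.

\begin{theorem}\label{thm:explicit}
For a $\lambda$-admissible initialization and $n\ge1$, each of $H(\pi^*|\pi^{(n)})$,
$d_\lambda^\mu(g_1^{(n)},g_1^*)$ and $d_\lambda^\nu(g_2^{(n)},g_2^*)$ is at most
\[
\frac1\lambda\log\Big(1+(M_0-1)\,e^{-\lambda\gamma(n-1)/3}\Big).
\]
\end{theorem}
\begin{proof}
Jensen's inequality gives $\lambda H_k=\E[-\lambda w_k]+\E[-\lambda w_{k+1}]\le\log M_k$. The
two distances equal $\lambda^{-1}\log(a_kb_k)$ with $k=2n-1$ and $k=2n$. By Lemma
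\ref{lem:holder}, all three quantities are at most $\lambda^{-1}\log M_{2n-2}$. Now iterate
Proposition \ref{prop:moment}.
\end{proof}

For the sharp rate, we linearize the algorithm on the event where the $w_k$ are small. The
next lemma shows that the remaining error is controlled by the tails $T_k(\eta)$ of Lemma
\ref{lem:tails}.

\begin{lemma}\label{lem:linear}
For each $r>\rho^2$ there are $\eta,C>0$ such that for all $k\ge2$,
\[
H_{k+1}\le rH_k+CS_k,\qquad S_k:=\sum_{j=k-1}^{k+2}T_j(\eta).
\]
\end{lemma}
\begin{proof}
Let $\eta\le1/4$, and let $C$ denote constants which depend only on $\eta$. Put
$N_j:=\{|w_j|>\eta\}$ and $D_j:=N_j\cup N_{j+1}$, and note that $\PP(N_j)\le T_j(\eta)/\eta$.
Below, $j\in\{k,k+1\}$.

We first bound $\pi_j(D_j)$. Since $E_jq_j=1$, the event $N_{j-1}\cup N_{j+1}$ has the same
probability under $\pi_j$ as under $\pi^*$. Outside this event,
$q_j=q_{j-1}h_{j+1}/h_{j-1}\le e^{2\eta}q_{j-1}$. Also $\pi_{j-1}(N_j)=\PP(N_j)$. Hence
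\[
\pi_j(D_j)\le\PP(N_{j-1})+\PP(N_{j+1})+e^{2\eta}\PP(N_j).
\]
Moreover, $\E[|\log q_j|\1_{D_j}]\le2T_j(\eta)+2T_{j+1}(\eta)$. Altogether,
\begin{equation}\label{eq:bad}
\E\big[(1+q_j+|\log q_j|)\1_{D_j}\big]\le CS_k.
\end{equation}

Let $z_j:=w_j\1_{N_j^c}+w_{j+1}\1_{N_{j+1}^c}\in V_0+V_1$. Then $|z_j|\le2\eta$, and
$q_j=e^{z_j}$ outside $D_j$. Taylor's formula and \eqref{eq:bad} give
\begin{equation}\label{eq:taylor}
H_{k+1}\le\tfrac12e^{2\eta}\|z_{k+1}\|^2+CS_k,\qquad
\tfrac12e^{-2\eta}\|z_k\|^2\le H_k+CS_k.
\end{equation}
Next, $E_jz_j=E_j[z_j+1-q_j]$, and $|z_j+1-q_j|\le2\eta|z_j|$ outside $D_j$. As
$|E_jz_j|\le1$, it follows that
\[
|E_jz_j|\le2\eta E_j|z_j|+\min\big\{1,E_j[(2+q_j)\1_{D_j}]\big\}.
\]
The square of the last term has expectation at most $CS_k$, by \eqref{eq:bad}. Thus
$\|E_jz_j\|\le2\eta\|z_j\|+C\sqrt{S_k}$.

The difference $z_{k+1}-z_k$ lies in $V_k$, which is the range of $E_{k+1}$. Therefore
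\[
z_{k+1}=E_{k+1}z_{k+1}+(I-E_{k+1})E_kz_k+(I-E_{k+1})(I-E_k)z_k,
\]
and Lemma \ref{lem:basic}(ii) yields
$(1-2\eta)\|z_{k+1}\|\le(\rho+2\eta)\|z_k\|+C\sqrt{S_k}$. Squaring and using
\eqref{eq:taylor}, we find
\[
H_{k+1}\le e^{4\eta}(1+\eta)\Big(\frac{\rho+2\eta}{1-2\eta}\Big)^2H_k+CS_k.
\]
It remains to choose $\eta$ small.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\rho<1$ and $\Gamma(1)<\infty$. For each $s\in(\rho^2,1)$ there is $A>0$ such that
$H(\pi^*|\pi^{(n)})\le A\,\Gamma(s^n)$ for all $n\ge1$. If the initialization is
$\lambda$-admissible, then
\[
\limsup_{n\to\infty}H(\pi^*|\pi^{(n)})^{1/n}\le\max\{\rho^4,\rho_\infty^{2\lambda}\}.
\]
\end{theorem}
\begin{proof}
Both claims are unaffected by the rescaling of Lemma \ref{lem:qual}, and that lemma shows
that $H_k<\infty$ for $k\ge1$. Let $r\in(\rho^2,1)$ and $s\in(\rho_\infty^2,1)$. Lemmas
\ref{lem:tails} and \ref{lem:linear} give $H_{k+1}\le rH_k+C\Gamma(s^{k/2})$ for $k\ge2$.
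Hence
\[
H_k\le C\sum_{j=0}^kr^{k-j}\,\Gamma(s^{j/2})\qquad\text{for }k\ge1.
\]
For the first claim, take $r=s$. By \eqref{eq:conc},
$\Gamma(s^{j/2})\le s^{(j-k)/2}\Gamma(s^{k/2})$, so the sum is at most
$\Gamma(s^{k/2})/(1-\sqrt s)$. Put $k=2n-1$ and use \eqref{eq:conc} once more. For the second
claim, $\Gamma(t)\le Ct^\lambda$ gives $H_k\le C(k+1)\max\{r,s^{\lambda/2}\}^k$. Put $k=2n-1$,
and let $r\downarrow\rho^2$ and $s\downarrow\rho_\infty^2$.
\end{proof}

\subsection{Lower bounds}

Slow decay of the linearized iteration does not directly exclude fast convergence of each
trajectory, because the constants may depend on the initialization. We get around this by
complexifying the algorithm.

\begin{theorem}\label{thm:converse}
There is a function $f$ with $|f|\le1$ and the following property. Let $\pi_t^{(n)}$ be the
iterates for $g_2^{(0)}=(1+tf)g_2^*$, and put
$r(t):=\limsup_n\|\pi_t^{(n)}-\pi^*\|_{TV}^{1/n}$. Then $\sup_{0<t\le1/2}r(t)\ge\rho^2$. If
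$\rho=1$, then $r(t)=1$ for some $t\in(0,1/2]$.
\end{theorem}
\begin{proof}
We may assume $\rho>0$. For $j\ge1$, the spectral projection of $P$ for $(\rho^2-1/j,\rho^2]$
is non-zero. Since bounded functions are dense, its kernel intersects the Banach space of
centered functions in $L^\infty(\nu)$ in a proper closed subspace. By Baire's theorem, some
centered $f$ with $|f|\le1$ lies in none of these kernels. Its spectral measure $m_f$ has
$\rho^2$ in its support, and has no atom at $1$ by Lemma \ref{lem:basic}(iii). Consequently,
\begin{equation}\label{eq:spec}
\langle f,P^n(I-P)f\rangle^{1/n}=\Big(\int u^n(1-u)\,m_f(du)\Big)^{1/n}\to\rho^2.
\end{equation}

Let $\mathbb D\subseteq\mathbb C$ be the closed disc with diameter $[1/2,2]$. It is convex and
invariant under $u\mapsto1/u$. For complex $|z|\le1/2$, the function $h_0:=1+zf$ takes values
in $\mathbb D$. Hence $h_{k+1}:=1/E_kh_k$ defines $\mathbb D$-valued functions for all $k$. As
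elements of $L^\infty$, they are continuous in $z$ and holomorphic for $|z|<1/2$. At $z=0$ they
equal $1$, and the derivatives of $h_{2n}$ and $h_{2n-1}$ there are $P^nf$ and
$-E_0P^{n-1}f$. Thus
\[
\Psi_n(z):=\frac1{10z}\,\E\big[(E_0f)(h_{2n-1}h_{2n}-1)\big]
\]
extends holomorphically to $z=0$, with $\Psi_n(0)=-\frac1{10}\langle f,P^n(I-P)f\rangle$. The
maximum principle gives $|\Psi_n|\le1$. For real $t\in(0,1/2]$, we have
$|\Psi_n(t)|\le\|\pi_t^{(n)}-\pi^*\|_{TV}/(10t)$.

For $0<\delta<1/2$, let $I_\delta:=[\delta,1/2]$, and let $\omega_\delta$ be the harmonic
measure at $0$ of the slit disc $\{|z|<1/2\}\setminus I_\delta$. It is classical that
$\omega_\delta(I_\delta)=\frac2\pi\arcsin\frac{1-2\delta}{1+2\delta}$, see
\cite[Section 4.5]{Ran}. Since $\log|\Psi_n|$ is subharmonic and non-positive,
\[
\log|\Psi_n(0)|\le\int_{I_\delta}\log|\Psi_n|\,d\omega_\delta.
\]
We divide by $n$ and use \eqref{eq:spec} and Fatou's lemma for non-positive functions to get
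\[
\log\rho^2\le\int_{I_\delta}\log r(t)\,\omega_\delta(dt).
\]
The first claim follows as $\delta\downarrow0$, because $\omega_\delta(I_\delta)\to1$. If
$\rho=1$, then $r\le1$ forces $r(t)=1$ for $\omega_\delta$-almost every $t\in I_\delta$.
\end{proof}

Theorem \ref{thm:converse} and Pinsker's inequality show that the term $\rho^4$ in Theorem
\ref{thm:rate} is needed for every problem. Our last result concerns the dependence on
$\lambda$. It uses finite costs and the usual initialization.

\begin{proposition}\label{prop:sharp}
Let $s\in(0,1)$, $\varepsilon=1$ and $g_2^{(0)}\equiv1$.
\begin{itemize}
\item[(i)] For each $\lambda_0\in(0,1]$ there is a problem \eqref{eq:eot} with $\rho^2=s$ such
that $M<\infty$ for all $\lambda<\lambda_0$ and $H(\pi^*|\pi^{(n)})^{1/n}\to\rho^{2\lambda_0}$.
\item[(ii)] There is a problem \eqref{eq:eot} with $\rho^2=s$ and
$\inf_nnH(\pi^*|\pi^{(n)})>0$.
\end{itemize}
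\end{proposition}
\begin{proof}
On $\X=\{1,2,\dots\}$, take $\nu_j\propto s^{\lambda_0j}$ for (i) and $\nu_j\propto j^{-3}$ for
(ii). Let $\sigma$ be the probability vector with $\sigma_j\propto s^j\nu_j$. Draw $Y\sim\nu$.
With probability $s$ set $X=Y$, and otherwise draw $X\sim\sigma$ independently of $Y$. Then $X$
has law $\mu=s\nu+(1-s)\sigma$, which is comparable to $\nu$. With $\theta_i:=s\nu_i/\mu_i$,
the number $1-\theta_i$ is comparable to $s^i$. The density of the law of $(X,Y)$ with respect
to $\mu\otimes\nu$ is
\[
Z(i,j)=1-\theta_i+\1_{\{i=j\}}\theta_i/\nu_i,\qquad\text{so that}\qquad
s^i/C_0\le Z(i,j)\le C_0s^{-j}
\]
for some $C_0$. Define $c(i,j):=\log(C_0s^{-j}/Z(i,j))$. Then
$0\le c(i,j)\le2\log C_0+(i+j)\log(1/s)$. So $c$ is integrable, and in case (i), $M<\infty$
for all $\lambda<\lambda_0$. The law of $(X,Y)$ has the form \eqref{eq:opt} with $g_1^*=C_0$
and $g_2^*(j)=s^{-j}$, so it is $\pi^*$. We define the $h_k$ with this pair, which amounts to
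a rescaling.

For centered $f\in V_0$ we have $E_0f(i)=\theta_if(i)$, and hence
$\|E_0f\|^2=s\sum_i\nu_i\theta_if(i)^2\le s\|f\|^2$. Testing with $f=\1_{\{j\}}-\nu_j$ and
letting $j\to\infty$ shows that $\rho^2=s$.

Since $h_0(j)=s^j\le1$, we have $h_{2n}\le1$ for all $n$. By \eqref{eq:rec},
\[
1/h_{2n+1}(j)\le h_{2n}(j)+Cs^j,\qquad 1/h_{2n+2}(j)\ge s\,h_{2n+1}(j).
\]
Thus $h_{2n+2}(j)\le s^{-1}(h_{2n}(j)+Cs^j)$, and so $h_{2n}(j)\le C's^{j-n}$. The sequence
$h_{2n-1}(1)$ is bounded by Lemma \ref{lem:qual}. Therefore $q_{2n-1}(1,j)\le C''s^{j-n}$,
while $\pi^*(\{(1,j)\})\ge(1-s)\sigma_1\nu_j$. As $q-1-\log q\ge(\log(1/q)-1)_+$, there are
constants $a,j_0>0$ with
\[
H(\pi^*|\pi^{(n)})\ge a\sum_j\nu_j\,(j-n-j_0)_+\qquad\text{for all }n\ge1.
\]
The right side is of order $s^{\lambda_0n}$ in case (i) and of order $1/n$ in case (ii). The
matching upper bound in (i) follows from Theorem \ref{thm:main}(i) as
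$\lambda\uparrow\lambda_0$.
\end{proof}

\end{document}
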